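\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\leb}{\mathrm{Leb}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Mixed moving average and periodic trawl processes: Prescribed marginal laws, prescribed spectra and the role of small jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies when a L\'evy-driven mixed moving average can have both a prescribed marginal law of finite variance and a prescribed spectral density $f$. We prove that the small jumps of any non-Gaussian marginal law limit how fast the spectrum can decay, and that this limit is exact for symmetric selfdecomposable laws. For such a law, with L\'evy measure $\nu\neq0$, and for regular $f$ (lower semicontinuous, positive up to a frequency beyond which it decreases, and with an integrable power bound on its tail), the process exists if and only if
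\[
\int_{f(\lambda)}^1\frac{du}{u\,(1+\nu(|\xi|>u))}=O(\lambda),\qquad\lambda\to\infty .
\]
Symmetric normal inverse Gaussian marginals can be combined with every lower semicontinuous spectral density, whereas variance gamma marginals admit no band-limited one. No non-Gaussian law can be combined with all spectral densities. Moreover, superpositions of periodic trawl processes reach every lower semicontinuous $f$ with $\inf(1+\lambda^2)f(\lambda)>0$ precisely when $\nu$ is a scale mixture of symmetric arcsine laws. For every infinitely divisible marginal of finite variance, we determine their worst-case spectral fit and show that general stationary infinitely divisible processes do no better.
\end{abstract}

\noindent{\it MSC2020 subject classifications:} Primary 60G10, 60E07, 62M15; secondary 60G57, 42A38.

\section{Introduction}
Electricity prices, wind speeds and turbulent velocities are far from Gaussian, and their serial correlation may be cyclical, persistent or smooth at short lags. In practice, the marginal law and the autocorrelation function are often estimated separately, and one then needs a stationary process which has both. For a Gaussian marginal, a moving average can deliver any spectral density. Once jumps are present, the kernel of a moving average affects both objects, and it is not clear which pairs can occur.

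Much of L\'evy-based modelling has been shaped by this difficulty. The superpositions of Ornstein--Uhlenbeck processes of \citet{BN2001} combine a selfdecomposable marginal with a completely monotone autocorrelation function. Trawl processes, see \citet{WT2005}, \citet{BN2011} and \citet{BNLSV2014}, allow for any infinitely divisible marginal, and monotonic trawls give the convex autocorrelation functions; see also \citet{FFS2011}. Convexity excludes cycles, and it excludes every mean-square differentiable process. In the other direction, the Laplace moving averages of \citet{AP2011} have an arbitrary spectral density, but control the marginal law only through a few moments.

To obtain cycles, \citet{V2023} inserted a periodic function into the trawl kernel, and studied the resulting \emph{periodic trawl processes} within the class of mixed moving average processes (MMAPs). The periodic function also changes the marginal law, so the separation enjoyed by trawl processes is lost. This article asks how far that separation can be restored, by superposing periodic trawl processes or by using any MMAP at all.

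Outside the class of moving averages, matching a marginal law and a spectrum is an old problem, see \citet{Sondhi1983}. \citet{Lee2023} treats arbitrary marginals with a class of decreasing covariances, and \citet{EL2026} study which moments are compatible with a given state space. The closest work known to us is \citet{Kay2010}, who adds up sinusoids with random frequencies to obtain symmetric infinitely divisible marginals with arbitrary spectra. Those sinusoids are never damped, so the result is not a moving average. Sinusoidal kernels also underlie the type $A$ laws of \citet{ABP2010} and \citet{MPS2012}, which will appear below as the answer to one of our questions.

\subsection{Outline and main contributions of the article}
Section \ref{sec:def} sets up the notation and defines mixed periodic trawl processes. All marginal laws have finite variance.

Section \ref{sec:mma} contains the main result. Theorem \ref{thm:nec} is an uncertainty principle between the small jumps and the high frequencies of any non-Gaussian MMAP. Theorem \ref{thm:main} shows that, for symmetric selfdecomposable marginals and regular spectral densities, there is no other obstruction. As a consequence, we identify the selfdecomposable laws which can be combined with every lower semicontinuous spectral density. We also treat causal processes and show that some regularity of the spectrum is indispensable.

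Section \ref{sec:pt} returns to periodic trawls. Theorem \ref{thm:pt} identifies the marginals for which their superpositions reach all lower semicontinuous spectral densities that dominate a multiple of the Ornstein--Uhlenbeck one. Theorem \ref{thm:index} covers every infinitely divisible marginal, including skewed and integer-valued ones, and gives the exact worst-case loss. Section \ref{sec:concl} discusses what remains open, and the proofs are collected in the Appendix.

The proofs use several classical ideas. These are the logarithmic integral of a band-limited function \citep{Koosis1988}, the infinite products of \citet{Ingham1934}, the splitting of a random series as in \citet{MS1990}, and the thin sets of positive measure of \citet{Katz1964}. Writing a positive function as a positive sum of kernels is familiar from \citet{BW1989} and \citet{HL1990}, and \citet{Nazarov1993} proves uncertainty principles which, like ours, depend only on the measure of sets. The step which makes both the marginal law and the spectrum exact is to carry out such a positive decomposition twice, first in the logarithm of the jump size and then in the frequency.

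\section{Mixed moving average and mixed periodic trawl processes}\label{sec:def}
\subsection{Background}
Throughout, $\mu$ is an infinitely divisible (ID) law with mean $b$, Gaussian variance $a\ge0$, L\'evy measure $\nu$ and variance $\sigma^2=a+\int\xi^2\nu(d\xi)\in(0,\infty)$. We write $\bar\nu(u)=\nu(|\xi|>u)$. We call $\mu$ \emph{non-Gaussian} if $\nu\ne0$, and \emph{symmetric} if $\nu$ is symmetric. The law $\mu$ is selfdecomposable if and only if $\nu(d\xi)=k(\xi)|\xi|^{-1}d\xi$, where $k$ is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$; see \citet[Corollary 15.11]{Sato1999}.

\begin{definition}[Arcsine class]
A L\'evy measure with finite second moment belongs to $\cA$ if it is the image of $q(dr)\,d\theta/(2\pi)$ on $(0,\infty)\times[0,2\pi)$ under $(r,\theta)\mapsto r\cos\theta$, for some measure $q$. We call $q$ the \emph{radial measure}.
\end{definition}

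These are the L\'evy measures of the type $A$ laws with finite variance. Equivalently, they are the projections of rotation invariant L\'evy measures on $\R^2$ with finite second moment. Every symmetric $\nu$ whose density is non-increasing on $(0,\infty)$ lies in $\cA$, see \citet[Theorem 2.6]{MPS2012}.

A \emph{spectral density} is an even Borel function $f:\R\to[0,\infty]$ with $\int f=1$. A stationary process has spectral density $f$ if its autocorrelation function is $\rho(t)=\int e^{i\lambda t}f(\lambda)d\lambda$. We write $\bar f(\lambda)=\int_{|\omega|>\lambda}f(\omega)d\omega$ and $\widehat\psi(\lambda)=\int e^{-i\lambda t}\psi(t)dt$. The norm $\|\cdot\|$ is the $L^2$-norm, and ``lower semicontinuous'' is abbreviated to l.s.c.

\begin{definition}[Regular spectral density]
A spectral density $f$ is \emph{regular} if it is l.s.c., if there is $\lambda_0\ge0$ such that $f$ is positive on $[0,\lambda_0]$ and non-increasing on $[\lambda_0,\infty)$, and if $f(\lambda)=O(\lambda^{-1-\gamma})$ as $\lambda\to\infty$ for some $\gamma>0$.
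\end{definition}

A regular density may have poles, so long memory and cyclical long memory are allowed. It may also vanish from some frequency on. Mat\'ern spectra and rational spectra without real zeros are regular.

\subsection{Definition of a mixed moving average process}
A \emph{kernel} is a real function $\varphi\in L^2(V\times\R,m\otimes\leb)$, where $(V,m)$ is a $\sigma$-finite measure space. We put $\varphi_x=\varphi(x,\cdot)$ and
\[
\nu_\varphi(A)=(m\otimes\leb)\{\varphi\in A\setminus\{0\}\},\qquad
S_\varphi(\lambda)=\frac1{2\pi}\int_V|\widehat{\varphi}_x(\lambda)|^2m(dx).
\]
Note that $\int\xi^2\nu_\varphi(d\xi)=\int S_\varphi=\|\varphi\|^2$.

\begin{definition}[Mixed moving average process]\label{def:mma}
Let $W$ be a Gaussian basis and $\widetilde N$ an independent compensated Poisson basis, both with control measure $m\otimes\leb$. For kernels $\varphi^G$ and $\varphi$, the process
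\[
Y_t=b+\int_{V\times\R}\varphi^G(x,t-s)W(dx,ds)+\int_{V\times\R}\varphi(x,t-s)\widetilde N(dx,ds),\qquad t\in\R,
\]
is an MMAP. It is \emph{causal} if both kernels vanish at negative times.
\end{definition}

An MMAP is stationary, ID and mean-square continuous, and it is mixing \citep{FS2013}. By the L\'evy--Khintchine formula and Plancherel's theorem, it has marginal law $\mu$ and spectral density $f$ if and only if
\begin{equation}\label{eq:match}
\|\varphi^G\|^2=a,\qquad\nu_\varphi=\nu,\qquad S_{\varphi^G}+S_\varphi=\sigma^2f\quad\text{a.e.}
\end{equation}
In that case we say that it \emph{realises} $(\mu,f)$.

\begin{remark}
Definition \ref{def:mma} contains the finite-variance MMAPs of \citet{V2023}, which are driven by a homogeneous L\'evy basis on $\R^2$. To see this, apply the L\'evy--It\^o decomposition and make the jump size part of $x$. Conversely, the processes built for Theorems \ref{thm:main}, \ref{thm:causal} and \ref{thm:pt} have proportional kernels $\varphi^G$ and $\varphi$ on a standard Borel space. There $m$ is an image of Lebesgue measure on an interval, so these processes are also MMAPs in the narrower sense.
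\end{remark}

\subsection{Mixed periodic trawl processes}
A \emph{trawl function} is a continuous, non-increasing, integrable function $g:[0,\infty)\to[0,\infty)$.

\begin{definition}[Mixed periodic trawl process]
An MMAP is a \emph{mixed periodic trawl process} if each of its kernels has the form
\begin{equation}\label{eq:ptkernel}
\varphi((x,z),t)=p_x(t)\,\ind_{(0,g_x(t))}(z)\,\ind_{[0,\infty)}(t),
\end{equation}
where each $p_x$ is periodic, each $g_x$ is a trawl function, and $z$ carries Lebesgue measure.
\end{definition}

For fixed $x$, this is the periodic trawl kernel of \citet{V2023}. Mixing over a uniform phase separates the roles of $p$ and $g$.

\begin{proposition}\label{prop:phase}
Let $P$ be $2\pi$-periodic and square integrable over a period, let $\omega\in\R$, and let $g$ be a trawl function with $\int g=1$. In \eqref{eq:ptkernel}, take $x=\theta$ uniform on $[0,2\pi)$, $p_\theta(t)=P(\omega t+\theta)$ and $g_\theta=g$. Then $\nu_\varphi$ is the law of $P(\theta)$ restricted to $\R\setminus\{0\}$, and
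\[
\int e^{i\lambda t}S_\varphi(\lambda)d\lambda=\frac1{2\pi}\int_0^{2\pi}P(\theta)P(\theta+\omega t)d\theta\;\int_{|t|}^\infty g(u)du .
\]
\end{proposition}

\begin{remark}
\citet[Proposition 6]{V2023} states a factorisation into a periodic function and a trawl autocorrelation without a random phase. It does not hold in that generality. For $p(t)=\sin t$ and $g(t)=(1+t)^{-H}$ with $H>1$, the quotient of the two autocorrelation functions is $1$ at lag $0$. Along the lags $2\pi j$, it tends to $\int g/(2\int p^2g)$. This exceeds $1$, because $\int_0^\infty\cos(2u)g(u)du>0$ by strict convexity.
\end{remark}

\section{Prescribing the marginal law and the spectrum of an MMAP}\label{sec:mma}
We measure the scarcity of small jumps by
\[
I(\varepsilon)=\int_{\min(\varepsilon,1)}^1\frac{du}{u\,(1+\bar\nu(u))},\qquad\varepsilon\in[0,\infty].
\]
The more small jumps there are, the more slowly $I(\varepsilon)$ grows as $\varepsilon\downarrow0$.

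\subsection{Small jumps and high frequencies}
Our first result makes no assumption on the shape of $\nu$ or $f$.

\begin{theorem}\label{thm:nec}
If $\mu$ is non-Gaussian and an MMAP realises $(\mu,f)$, then
\[
\sup_{\lambda\ge0}\frac{I(\bar f(\lambda))}{1+\lambda}<\infty .
\]
In particular, $f$ can have bounded support only if $I(0)<\infty$.
\end{theorem}

The main theorem is the converse.

\begin{theorem}\label{thm:main}
Let $\mu$ be non-Gaussian, symmetric and selfdecomposable, and let $f$ be an l.s.c.\ spectral density. If
\begin{equation}\label{eq:crit}
\sup_{\lambda\ge0}\frac{I(f(\lambda))}{1+\lambda}<\infty,
\end{equation}
then an MMAP realises $(\mu,f)$. If $f$ is regular, then \eqref{eq:crit} is also necessary.
\end{theorem}

When $I(0)<\infty$, condition \eqref{eq:crit} holds for every $f$, whatever its zeros and gaps.

\begin{corollary}\label{cor:univ}
For a non-Gaussian selfdecomposable law $\mu$, the following are equivalent.
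\begin{enumerate}
\item For every l.s.c.\ spectral density $f$, an MMAP realises $(\mu,f)$.
\item For every bounded continuous spectral density $f$, an MMAP realises $(\mu,f)$.
\item The law $\mu$ is symmetric and $I(0)<\infty$.
\end{enumerate}
\end{corollary}

\subsection{Causal processes}
Forecasting and pricing call for causal kernels. For regular spectra, the condition is then the classical one from the Gaussian case.

\begin{theorem}\label{thm:causal}
Let $\mu$ be non-Gaussian, symmetric and selfdecomposable, and let $f$ be regular. A causal MMAP realises $(\mu,f)$ if and only if
\begin{equation}\label{eq:PW}
\int_\R\frac{\log f(\lambda)}{1+\lambda^2}\,d\lambda>-\infty .
\end{equation}
\end{theorem}

\subsection{A note on irregular spectra}
Semicontinuity cannot be dropped from Theorem \ref{thm:main}, nor regularity from Theorem \ref{thm:causal}.

\begin{theorem}\label{thm:nogo}
For every non-Gaussian $\mu$, there is a bounded spectral density $f$ satisfying \eqref{eq:PW} such that no MMAP realises $(\mu,f)$. Hence only Gaussian laws can be combined with all spectral densities by MMAPs.
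\end{theorem}

Theorems \ref{thm:nec} and \ref{thm:nogo} are caused by the moving average structure. Indeed, let $\nu\in\cA$, and integrate $r\cos(\omega t+\theta)$ against a compensated Poisson measure with intensity $q(dr)f(\omega)d\omega\,d\theta/(2\pi)$. This random-frequency process, in the spirit of \citet{Kay2010}, is stationary and ID, with marginal L\'evy measure $\nu$ and an arbitrary spectral density $f$.

\subsection{Examples}
\begin{example}
The symmetric normal inverse Gaussian law has $k(\xi)=cK_1(\alpha|\xi|)$, with $K_1$ the modified Bessel function. The logistic law has $k(\xi)=(e^{|\xi|}-1)^{-1}$, and symmetric tempered stable laws have $k(\xi)=c|\xi|^{-\beta}e^{-\alpha|\xi|}$ with $\beta\in(0,2)$. In each case $\bar\nu(u)$ grows like a power of $1/u$, so $I(0)<\infty$. Each of these laws can be combined exactly with every l.s.c.\ spectral density.
\end{example}

\begin{example}
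The symmetric variance gamma laws, including the Laplace law, have $k(\xi)=ce^{-\alpha|\xi|}$. Here $I(\varepsilon)\sim(2c)^{-1}\log\log(1/\varepsilon)$. A regular $f$ can be realised if and only if $f(\lambda)\ge\exp(-e^{C\lambda})$ for some $C$ and all large $\lambda$. Thus the Mat\'ern autocorrelations and $\rho(t)=e^{-t^2}$ are possible, whereas $\rho(t)=\sin(t)/t$ is not.
\end{example}

\begin{example}
If $0<\nu(\R)<\infty$, then Theorem \ref{thm:nec} gives $\bar f(\lambda)\ge e^{-C(1+\lambda)}$ for some $C$. No MMAP with such a marginal has $\rho(t)=e^{-t^2}$.
\end{example}

\section{The reach of mixed periodic trawl processes}\label{sec:pt}
In this section, stationary ID processes are understood to be mean-square continuous.

\subsection{Exact realisation}
\begin{theorem}\label{thm:pt}
The following are equivalent.
\begin{enumerate}
\item The L\'evy measure $\nu$ belongs to $\cA$.
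\item For every l.s.c.\ spectral density $f$ with $\inf_\lambda(1+\lambda^2)f(\lambda)>0$, a mixed periodic trawl process realises $(\mu,f)$.
\item For every $\delta>0$, some stationary ID process has marginal law $\mu$ and autocorrelation function $e^{-\delta|t|}\cos t$.
\end{enumerate}
In the second statement, sinusoidal functions $p_x$ and exponential trawl functions suffice.
\end{theorem}

Symmetry alone is not enough. For instance, the symmetric Skellam law has an atomic L\'evy measure, which is not in $\cA$.

\subsection{Arbitrary marginal laws}
A \emph{coupling of $\nu$ with $\cA$} is a measure $\Pi$ on $\R^2\setminus\{0\}$ whose marginals, restricted to $\R\setminus\{0\}$, are $\nu$ and some element of $\cA$. Put
\[
d(\nu)^2=\inf_\Pi\int(\xi-\xi')^2\,\Pi(d\xi,d\xi'),\qquad\chi(\mu)=1-\frac{d(\nu)^2}{\sigma^2}.
\]
Thus $d(\nu)$ is the distance from $\nu$ to $\cA$ in the quadratic transport metric for L\'evy measures, see \citet{GMS2019}. For a stationary process $Y$, let $f_Y$ be the density of the absolutely continuous part of its normalised spectral measure. We measure its fit to a target $f$ by the squared Hellinger affinity
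\[
\mathrm{Fit}(f,Y)=\Big(\int\sqrt{f f_Y}\Big)^2\in[0,1],
\]
which equals $1$ precisely when $Y$ has spectral density $f$.

\begin{theorem}\label{thm:index}
Let $\mu$ be any ID law with finite positive variance.
\begin{enumerate}
\item The autocorrelation function of every stationary ID process with marginal law $\mu$ satisfies
\[
\frac4\tau\int_0^\tau\Big(1-\frac t\tau\Big)\rho(t)\cos\Big(\frac{2\pi t}\tau\Big)dt\le\chi(\mu)\qquad\text{for all }\tau>0 .
\]
\item We have $\inf_f\sup_Y\mathrm{Fit}(f,Y)=\chi(\mu)$, where $f$ ranges over all spectral densities. This holds whether $Y$ ranges over all stationary ID processes with marginal law $\mu$, or only over the mixed periodic trawl processes among them.
\item We have $\chi(\mu)=1$ if and only if $\nu\in\cA$.
\end{enumerate}
\end{theorem}

The proof shows that the hardest targets are nearly pure cycles. The index is explicit for all selfdecomposable laws and for the Poisson law.

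\begin{proposition}\label{prop:values}
\begin{enumerate}
\item Suppose that $\nu$ has a density which is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. With $Q_\pm(u)=\inf\{r>0:\nu(\pm\xi>r)\le u\}$, we have
\[
\chi(\mu)=1-\frac1{2\sigma^2}\int_0^\infty\big(Q_+(u)-Q_-(u)\big)^2du .
\]
In particular, $\chi(\mu)=1/2$ for all gamma and inverse Gaussian laws.
\item For every Poisson law, $\chi(\mu)=\max_{0<\vartheta\le\pi}2\sin^2\vartheta/(\pi\vartheta)\approx0.461$.
\end{enumerate}
\end{proposition}

Finally, up to approximation, periodic trawls also lose nothing on any target that is attainable.

\begin{proposition}\label{prop:dense}
If a stationary ID process has marginal law $\mu$ and spectral density $f$, then $f$ is an $L^1$-limit of spectral densities of mixed periodic trawl processes whose marginal law is exactly $\mu$.
\end{proposition}

\section{Conclusion and outlook}\label{sec:concl}
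For symmetric selfdecomposable marginals and regular spectra, we have determined exactly which pairs can be realised by a mixed moving average and which by a causal one. The first answer depends on the marginal law only through the function $I$, and it separates the normal inverse Gaussian family from the variance gamma family. Superpositions of periodic trawl processes restore the free choice of a marginal with L\'evy measure in $\cA$ for a wide class of cyclical and long-memory spectra.

Several questions remain open. For skewed and integer-valued marginals, we have found the worst-case fit, but not the full set of attainable spectra. When $I(0)=\infty$, our sufficient condition does not cover spectral densities with zeros. Also, our constructions are infinite superpositions. For simulation and estimation, it would be useful to know how many components are needed for a given accuracy.

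\appendix
\section{Appendix}
We write $C$ for a finite constant which may change from line to line. The function $y\mapsto I(e^{-y})$ vanishes at $0$ and is concave on $[0,\infty)$, with slope at most $1$. Hence
\begin{equation}\label{eq:I}
I(c\varepsilon)\le I(\varepsilon)+|\log c|,\qquad I(\varepsilon^p)\le p\,I(\varepsilon),\qquad c>0,\ p\ge1,\ \varepsilon\ge0 .
\end{equation}

\subsection{Proof of the uncertainty principle}
\begin{lemma}\label{lem:log}
Let $\psi\in L^2(\R)$ be continuous and non-zero, with $\widehat\psi$ supported in $[-\lambda,\lambda]$. Then
\[
\int_0^{\|\psi\|_\infty}\frac{du}{u\,(1+\leb\{|\psi|>u\})}\le\pi\lambda .
\]
\end{lemma}

\begin{proof}
The function $\psi$ is entire and tends to zero along the real line. After a translation and a multiplication by a constant, we may assume that $|\psi(0)|=\|\psi\|_\infty=1$. The functions $e^{\pm i\lambda z}\psi(z)$ belong to the Hardy spaces $H^2$ of the upper and lower half-planes, respectively. The Poisson inequality for such functions, see \citet[Chapter III]{Koosis1988}, gives
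\[
\log|\psi(z)|\le\lambda|\mathrm{Im}\,z|+\frac{|\mathrm{Im}\,z|}\pi\int\frac{\log|\psi(t)|}{|t-z|^2}dt,\qquad z\notin\R .
\]
Let $D=\int\log(1/|\psi(t)|)(1+t^2)^{-1}dt$. Since $\log|\psi(t)|\le0$ and $|t-e^{i\theta}|^2\le2(1+t^2)$, we get
$\log|\psi(e^{i\theta})|\le|\sin\theta|\,(\lambda-D/(2\pi))$.
By subharmonicity, the mean of the left-hand side over $\theta$ is at least $\log|\psi(0)|=0$. Hence $D\le2\pi\lambda$.

Put $\ell(u)=\leb\{|\psi|>u\}$. Among sets of given length, a centred interval has the largest mass under $dt/(1+t^2)$. Therefore
\[
D=\int_0^1\frac{du}u\int_{\{|\psi|\le u\}}\frac{dt}{1+t^2}
\ge\int_0^1\frac{du}u\int_{|t|>\ell(u)/2}\frac{dt}{1+t^2}
\ge\int_0^1\frac{2\,du}{u\,(1+\ell(u))}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
By \eqref{eq:match}, $S_\varphi\le\sigma^2f$, and $\ell_x(u)=\leb\{|\varphi_x|>u\}$ satisfies $\int\ell_x(u)m(dx)=\bar\nu(u)$. Since $\varphi\ne0$, there are $u_0\in(0,1)$ and a set $A\subseteq V$ with $0<m(A)<\infty$ such that $\varphi_x\in L^2$ and $\ell_x(2u_0)\ge u_0$ for all $x\in A$.

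Given $\lambda$, let $\psi_x$ be the continuous function with $\widehat\psi_x=\widehat\varphi_x\ind_{[-\lambda,\lambda]}$, and set $\varepsilon^2=2\sigma^2\bar f(\lambda)/m(A)$. Take $\lambda$ so large that $\varepsilon<u_0^{3/2}/2$. We have $\int\|\varphi_x-\psi_x\|^2m(dx)\le\sigma^2\bar f(\lambda)$, so
\[
A_\lambda=\{x\in A:\|\varphi_x-\psi_x\|\le\varepsilon\}
\]
has measure at least $m(A)/2$. This is also true when $\varepsilon=0$.

Let $x\in A_\lambda$. Then $\|\psi_x\|_\infty\ge u_0$, since otherwise $\|\varphi_x-\psi_x\|^2\ge u_0^3$. For $u>\varepsilon$, Chebyshev's inequality gives $\leb\{|\psi_x|>2u\}\le\ell_x(u)+1$. By Lemma \ref{lem:log},
\[
\int_\varepsilon^{u_0/2}\frac{du}{u\,(2+\ell_x(u))}\le\pi\lambda .
\]
The average of $\ell_x(u)$ over $A_\lambda$ is at most $2\bar\nu(u)/m(A)$. Averaging the last display over $A_\lambda$ and using Jensen's inequality yields
\[
\int_\varepsilon^{u_0/2}\frac{du}{u\,(2+2\bar\nu(u)/m(A))}\le\pi\lambda .
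\]
Thus $I(\varepsilon)\le C(1+\lambda)$, with $C$ independent of $\lambda$. By \eqref{eq:I}, $I(\bar f(\lambda))\le C(1+\lambda)$ for all large $\lambda$. The remaining values of $\lambda$ are covered because $I(\bar f(\lambda))$ is non-decreasing.
\end{proof}

\subsection{Decomposing the jump sizes and the frequencies}
Let $n:\R\to[0,\infty]$ be l.s.c. A \emph{test function for $n$} is a continuous $h\ge0$ whose support is a compact subset of the open set $\{n>0\}$. A family $\mathcal F$ of measures on $\R$ \emph{fills} $n$ if, for each test function $h$ and each $\epsilon>0$, there is $\Lambda\in\mathcal F$ with
\[
h*\Lambda\le h+\epsilon n\qquad\text{everywhere.}
\]
We will use repeatedly that $n$ is bounded away from zero on compact subsets of $\{n>0\}$.

\begin{lemma}\label{lem:fill}
Let $\beta\in\R$, and let $n$ be l.s.c.\ with $\int e^{-\beta y}n(y)dy<\infty$. Suppose that $\mathcal F$ fills $n$ and that $\int e^{-\beta y}\Lambda(dy)=1$ for all $\Lambda\in\mathcal F$. Then $n=\sum_jh_j*\Lambda_j$ a.e., for some test functions $h_j$ and some $\Lambda_j\in\mathcal F$.
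\end{lemma}

\begin{proof}
Call $\int e^{-\beta y}h(y)dy$ the mass of $h$. Convolution with $\Lambda\in\mathcal F$ preserves mass. Set $n_0=n$, and suppose that $n_j$ is l.s.c.\ with $4^{-j}n\le n_j\le n$. Then $n_j$ is an increasing limit of test functions for $n$. So there is a test function $h_j\le n_j/2$ with at least a quarter of the mass of $n_j$. Choose $\Lambda_j$ with
\[
h_j*\Lambda_j\le h_j+4^{-j-1}n\le\tfrac34n_j .
\]
Since $\Lambda_j$ is locally finite, $h_j*\Lambda_j$ is finite and continuous. Hence $n_{j+1}=n_j-h_j*\Lambda_j$ is l.s.c., lies between $n_j/4$ and $n_j$, and has at most three quarters of the mass of $n_j$. It follows that $n_j\downarrow0$ a.e.
\end{proof}

An \emph{envelope} is a non-zero function $v\in L^2(\R)$ with $0\le v\le1$. Let $\Lambda_v$ be the image of $\|v\|^{-2}dt$ on $\{v>0\}$ under $-\log v$. Then
\begin{equation}\label{eq:conv}
\int e^{-2y}\Lambda_v(dy)=1,\qquad(h*\Lambda_v)(y)=\frac1{\|v\|^2}\int_{\{v>0\}}h\big(y+\log v(t)\big)dt .
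\end{equation}
We also define the even probability densities
\[
K_v=\frac{|\widehat v|^2}{2\pi\|v\|^2},\qquad K_{v,\delta}(\lambda)=\delta^{-1}K_v(\lambda/\delta),\qquad\delta>0,
\]
and write $\bar K_v(\lambda)=\int_{|\omega|>\lambda}K_v$. Replacing $v$ by $v(\delta\,\cdot)$ turns $K_v$ into $K_{v,\delta}$ and leaves $\Lambda_v$ unchanged. This is why the two decompositions in the next lemma do not interfere.

\begin{lemma}\label{lem:build}
Let $\nu\in\cA$ be non-zero, and suppose that its radial measure is the image of $n(y)dy$ under $y\mapsto e^{-y}$, with $n$ l.s.c. Let $f$ be an l.s.c.\ spectral density. Suppose that $\mathcal V$ is a family of envelopes such that
\begin{enumerate}
\item[(a)] $\{\Lambda_v:v\in\mathcal V\}$ fills $n$, and
\item[(b)] for each $v\in\mathcal V$, the family $\{K_{v,\delta}:\delta>0\}$ fills $f$.
\end{enumerate}
Then an MMAP realises $(\mu,f)$. It is causal if all $v\in\mathcal V$ vanish on $(-\infty,0)$.
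\end{lemma}

\begin{proof}
We have $\int e^{-2y}n(y)dy=2\int\xi^2\nu(d\xi)<\infty$. Lemma \ref{lem:fill}, first with $\beta=2$ and then with $\beta=0$, gives
\[
n=\sum_ih_i*\Lambda_{v_i},\qquad f=\sum_jh_{ij}*K_{v_i,\delta_{ij}}\quad\text{for each }i .
\]
In particular, $\sum_j\int h_{ij}=1$. For $x=(i,j,y,\omega,\theta)\in\N^2\times\R^2\times[0,2\pi)$, put
\[
\varphi(x,t)=e^{-y}v_i(\delta_{ij}t)\cos(\omega t+\theta),\qquad
m(dx)=\frac{\delta_{ij}}{\|v_i\|^2}\,h_i(y)h_{ij}(\omega)\,dy\,d\omega\,\frac{d\theta}{2\pi}.
\]
When all other variables are fixed, $\cos(\omega t+\theta)$ has the law of $\cos\theta$. Moreover, the image of $m\otimes\leb$ under $y-\log v_i(\delta_{ij}t)$ has density $\sum_ih_i*\Lambda_{v_i}=n$ on $\R$. Hence $\nu_\varphi=\nu$, and so $\varphi\in L^2$.

On averaging $|\widehat\varphi_x|^2$ over $\theta$, the cross term between the frequencies $\omega$ and $-\omega$ vanishes. This leaves
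\begin{align*}
S_\varphi(\lambda)&=\frac14\sum_i\int e^{-2y}h_i(y)dy\,\sum_j\big[(h_{ij}*K_{v_i,\delta_{ij}})(\lambda)+(h_{ij}*K_{v_i,\delta_{ij}})(-\lambda)\big]\\
&=f(\lambda)\int\xi^2\nu(d\xi).
\end{align*}
With $\varphi^G=\sqrt a\,\varphi/\|\varphi\|$, we obtain \eqref{eq:match}.
\end{proof}

\subsection{Construction of the envelopes}\label{ap:env}
In this subsection and the next, $\mu$ is non-Gaussian, symmetric and selfdecomposable. Write $k(r)=\varrho((r,\infty))$ for $r>0$, with a measure $\varrho$, and define
\[
\kappa(y)=k(e^{-y}),\qquad n(y)=2\int_{(e^{-y},\infty)}\big(1-e^{-2y}/s^2\big)^{-1/2}\varrho(ds).
\]
The function $\kappa$ is non-decreasing, $n$ is l.s.c.\ by Fatou's lemma, and $n\ge\kappa$. Both functions are positive on the same interval $(y_0,\infty)$, where $y_0\ge-\infty$. For $0<\xi<s$, the substitution $u=r^2$ gives
\[
\int_\xi^s\frac1{\pi\sqrt{r^2-\xi^2}}\;\frac{2\,dr}{r\sqrt{1-r^2/s^2}}
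=\frac s\pi\int_{\xi^2}^{s^2}\frac{du}{u\sqrt{(u-\xi^2)(s^2-u)}}=\frac1\xi .
\]
The first factor on the left is the density of $r\cos\theta$ at $\xi$. Integrating against $\varrho(ds)$ shows that $\nu\in\cA$, with radial measure the image of $n(y)dy$ under $y\mapsto e^{-y}$. So $n$ is as required in Lemma \ref{lem:build}.

\begin{lemma}\label{lem:sinc}
Let $0=M_0<M_1\le M_2\le\cdots$ satisfy $M_j\ge cj$ for some $c>0$, and put
\[
B(t)=\prod_{j\ge1}\Big(\frac{\sin(et/M_j)}{et/M_j}\Big)^2 .
\]
Then $B$ is the characteristic function of a random variable $X$ with a continuous density, and $X$ is bounded if $\sum_j1/M_j<\infty$. Moreover, there is $C$ such that, for all $j\ge0$ and $J\ge1$,
\begin{align}
B(t)&\le\frac{Ce^{-2j}}{1+t^2}&&\text{for }|t|\ge M_j,\label{eq:B1}\\
|\widehat B(\lambda)|&\le Ce^{-J}&&\text{for }|\lambda|\ge C\Big(1+\sum_{i=1}^J\frac1{M_i}\Big).\label{eq:B2}
\end{align}
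\end{lemma}

\begin{proof}
Let $a_j=e/M_j$, and let the $T_j$ be independent with the triangular density on $[-2,2]$. Since $\sum a_j^2<\infty$, the series $X=\sum a_jT_j$ converges, and its characteristic function is $B$. It is bounded if $\sum a_j<\infty$.

The first factor of $B$ is at most $C/(1+t^2)$. For $|t|\ge M_j$, each of the factors $2,\dots,j$ is at most $e^{-2}$. This proves \eqref{eq:B1}, and hence $X$ has the continuous density $\widehat B/(2\pi)$.

The sum $\sum_{j\le J}a_jT_j$ has a continuous density, which is bounded by $1/(2a_1)$ and vanishes for $|\lambda|\ge2\sum_{j\le J}a_j$. We also have $\sum_{j>J}a_j^2\le e^2/(c^2J)$. By Hoeffding's inequality,
\[
\mathbb P\Big(\Big|\sum_{j>J}a_jT_j\Big|>\sqrt8\,e/c\Big)\le2e^{-J}.
\]
So the density of $X$ is at most $e^{-J}/a_1$ for $|\lambda|\ge2\sum_{j\le J}a_j+\sqrt8\,e/c$. This is \eqref{eq:B2}.
\end{proof}

The next lemma is the core of the construction. Each envelope is a long plateau, whose flanks descend just fast enough for the small values they produce to fit under $\nu$.

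\begin{lemma}\label{lem:env}
Let $\mathcal V$ be the family of envelopes $v$ for which there is a constant $C_v$ with
\begin{equation}\label{eq:Ktail}
\bar K_v\big(C_v(1+I(\varepsilon))\big)\le C_v\,\varepsilon\qquad\text{for all }\varepsilon\in(0,1].
\end{equation}
Then $\{\Lambda_v:v\in\mathcal V\}$ fills $n$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and a test function $h$ supported in $[y_1,y_2]\subset(y_0,\infty)$. Choose $y_*\in(y_0,y_1)$.

\emph{Step 1: The envelope.} The function $M(z)=\int_0^z\kappa(y_*+u)du$, $z\ge0$, is convex and strictly increasing, with $M(z)\ge\kappa(y_*)z$. Its inverse $\Omega$ is concave and increasing with $\Omega(0)=0$, and is therefore subadditive. For $L>0$, put
\[
w(t)=\exp\{-\Omega((|t|-L)_+)\}.
\]
Then $\|w\|^2=2L+2\int_0^\infty e^{-2z}\kappa(y_*+z)dz<\infty$, and $|\log w(t-s)-\log w(t)|\le\Omega(|s|)$.

Take $B$ from Lemma \ref{lem:sinc} with $M_j=M(j)$, and let $B_0=B/\int B$. By \eqref{eq:B1} with $j=\lfloor\Omega(|s|)\rfloor$, we have $\int e^{\Omega(|s|)}B_0(s)ds<\infty$. For $\zeta\in(0,1)$, define the envelope
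\[
v(t)=\int w(t-\zeta s)B_0(s)ds .
\]
The ratio $v/w$ lies between the two numbers $\int e^{\pm\Omega(\zeta|s|)}B_0(s)ds$. These do not depend on $L$, and they tend to $1$ as $\zeta\downarrow0$ by dominated convergence. So, for any $\eta\in(0,\min(1,y_1-y_*))$, we can fix $\zeta$ such that
\begin{equation}\label{eq:ratio}
|\log v(t)-\log w(t)|\le\eta\qquad\text{for all $t$ and $L$.}
\end{equation}

\emph{Step 2: Its spectrum.} For $j\ge1$,
\[
1+\bar\nu(e^{-y_*-j})=1+\bar\nu(e^{-y_*})+2M(j)\le C\,M(j).
\]
Hence
\[
\sum_{j=1}^J\frac1{M(j)}\le C\int_{y_*}^{y_*+J}\frac{dy}{1+\bar\nu(e^{-y})}\le C\big(1+I(e^{-J})\big).
\]
Now $\widehat v(\lambda)=\widehat w(\lambda)\widehat B_0(\zeta\lambda)$ with $\widehat w\in L^2$. Applying \eqref{eq:B2} with $J=1+\lfloor\log(1/\varepsilon)\rfloor$, for which $I(e^{-J})\le I(\varepsilon)+1$, we obtain \eqref{eq:Ktail}. Thus $v\in\mathcal V$ for every choice of $L$ and $\zeta$.

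\emph{Step 3: Its values.} By \eqref{eq:ratio}, $\|v\|^2\ge2Le^{-2\eta}$. The part $|t|\le L$ of the integral in \eqref{eq:conv} therefore contributes at most
\[
e^{2\eta}\sup_{|u|\le\eta}h(y+u).
\]
This vanishes for $y<y_*$ and tends to $h(y)$ uniformly as $\eta\downarrow0$. Since $n\ge\kappa(y_*)>0$ on $[y_*,\infty)$, it is at most $h(y)+\epsilon n(y)/2$ for small $\eta$. We fix such an $\eta$, and the corresponding $\zeta$.

For $|t|>L$, the integrand in \eqref{eq:conv} vanishes unless $z=\Omega(|t|-L)$ lies in $[y-y_2-\eta,\;y-y_1+\eta]$. On this interval, $\kappa(y_*+z)\le\kappa(y)$, because $\eta<y_1-y_*$. The set of such $t$ therefore has length at most $2(y_2-y_1+2)\kappa(y)$, and it contributes at most
\[
\frac{e^2\|h\|_\infty(y_2-y_1+2)}L\,\kappa(y).
\]
For large $L$, this is at most $\epsilon n(y)/2$ for all $y$. Hence $h*\Lambda_v\le h+\epsilon n$.
\end{proof}

\subsection{Proofs of the existence theorems}
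We use one observation three times. Let $h\ge0$ be continuous and supported in $[-R,R]$, with $R\ge1$. Then $h*K_{v,\delta}\to h$ uniformly as $\delta\downarrow0$, and
\begin{equation}\label{eq:far}
(h*K_{v,\delta})(\lambda)\le\|h\|_\infty\,\bar K_v\big(|\lambda|/(2\delta)\big)\qquad\text{for }|\lambda|>2R .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:crit}. By Lemmas \ref{lem:build} and \ref{lem:env}, it is enough to show that $\{K_{v,\delta}:\delta>0\}$ fills $f$ whenever $v$ satisfies \eqref{eq:Ktail}. Let $h$ be a test function for $f$ and let $\epsilon>0$.

Suppose first that $I(0)<\infty$. Letting $\varepsilon\downarrow0$ in \eqref{eq:Ktail} shows that $K_v$ has compact support. For small $\delta$, the functions $h*K_{v,\delta}$ are then supported in a fixed compact subset of $\{f>0\}$. Uniform convergence gives $h*K_{v,\delta}\le h+\epsilon f$ for small $\delta$.

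Suppose next that $I(0)=\infty$. Then \eqref{eq:crit} forces $f>0$ everywhere, so uniform convergence gives the required bound on $[-2R,2R]$. For $|\lambda|>2R$ and $\eta\in(0,1)$, put $\varepsilon=\eta\min(f(\lambda),1)$. By \eqref{eq:crit} and \eqref{eq:I},
\[
I(\varepsilon)\le C(1+|\lambda|)+\log(1/\eta).
\]
So, for small $\delta$, we have $C_v(1+I(\varepsilon))\le|\lambda|/(2\delta)$ simultaneously for all $|\lambda|>2R$. Then \eqref{eq:far} and \eqref{eq:Ktail} give
$(h*K_{v,\delta})(\lambda)\le\|h\|_\infty C_v\,\eta f(\lambda)$.
Choosing first $\eta$ and then $\delta$ small completes the proof of sufficiency.

Conversely, let $f$ be regular and suppose that an MMAP realises $(\mu,f)$. For $p\in(1/(1+\gamma),1)$, we have $\int f^p<\infty$. By monotonicity, $\bar f(\lambda)\le f(\lambda)^{1-p}\int f^p$ for $\lambda\ge\lambda_0$. Hence \eqref{eq:I} and Theorem \ref{thm:nec} give
\[
I(f(\lambda))\le\frac{I(f(\lambda)^{1-p})}{1-p}\le\frac{I(\bar f(\lambda))+C}{1-p}\le C(1+\lambda),\qquad\lambda\ge\lambda_0 .
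\]
On $[0,\lambda_0]$, $f$ is bounded away from zero. This proves \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:causal}]
Assume \eqref{eq:PW}. Since $f$ is regular, it is then positive everywhere. The non-decreasing function $H(\lambda)=\log^+(1/\inf_{[0,\lambda]}f)$ satisfies
\[
f(\lambda)\ge e^{-H(|\lambda|)},\qquad\int_1^\infty H(\lambda)\lambda^{-2}d\lambda<\infty .
\]
For $j\ge1$, put $M_j=\inf\{\lambda\ge1:H(\lambda)+\sqrt\lambda\ge j\}$. Then
\[
\sum_{j\ge1}\frac1{M_j}=\int_1^\infty\#\{j\ge1:M_j<\lambda\}\frac{d\lambda}{\lambda^2}\le\int_1^\infty\frac{H(\lambda)+\sqrt\lambda}{\lambda^2}d\lambda<\infty,
\]
which also gives $M_j\ge cj$. Lemma \ref{lem:sinc} provides a bounded random variable $X$. Translate its density so that it is supported in an interval $[0,\ell]$, and let $v_L$ be its convolution with $\ind_{[0,L]}$, for $L>\ell$. We check conditions (a) and (b) of Lemma \ref{lem:build} for these envelopes.

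We have $v_L=1$ on $[\ell,L]$ and $v_L=0$ outside $[0,L+\ell]$. If $h$ is a test function for $n$, supported in $[y_1,y_2]\subset(y_0,\infty)$, then \eqref{eq:conv} gives
\[
h*\Lambda_{v_L}\le h+\frac{2\ell\|h\|_\infty}{L-\ell}\,\ind_{[y_1,\infty)} .
\]
Since $n\ge\kappa(y_1)>0$ on $[y_1,\infty)$, condition (a) follows by taking $L$ large.

Next, $|\widehat v_L|=|\widehat{\ind_{[0,L]}}|\,B$. For $\lambda\ge1$, the index $j=\lfloor H(\lambda)+\sqrt\lambda\rfloor$ has $M_j\le\lambda$. Thus \eqref{eq:B1} gives $\bar K_{v_L}(\lambda)\le Ce^{-H(\lambda)-\sqrt\lambda}$. For $\delta\le1/2$, the right-hand side of \eqref{eq:far} is then at most $Ce^{-1/\sqrt\delta}f(\lambda)$. Together with uniform convergence on $[-2R,2R]$, this proves (b).

Conversely, suppose that a causal MMAP realises $(\mu,f)$. Each non-zero $\varphi_x\in L^2$ vanishes on a half-line, so $\int\big|\log|\widehat\varphi_x|\big|(1+\lambda^2)^{-1}d\lambda<\infty$ by the Paley--Wiener theorem. Choose $A$ with $0<m(A)<\infty$ on which these integrals are bounded. By \eqref{eq:match} and Jensen's inequality,
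\[
\log\frac{2\pi\sigma^2f(\lambda)}{m(A)}\ge\frac1{m(A)}\int_A\log|\widehat\varphi_x(\lambda)|^2m(dx)\qquad\text{a.e.}
\]
Integrating against $(1+\lambda^2)^{-1}d\lambda$ gives \eqref{eq:PW}.
\end{proof}

\subsection{Proof of the result on irregular spectra}
\begin{proof}[Proof of Theorem \ref{thm:nogo}]
For $j\ge1$, let $\eta_j=2^{-j}$. Let $w_j$ be the $1$-periodic function which, on $[0,1]$, is a triangular bump of height $2/\eta_j$ over $[0,\eta_j]$. It has mean $1$ and absolutely summable Fourier coefficients $c_{jl}$. For an integer $N_j\ge1/\eta_j$, put
\[
D_j(\lambda)=\big(1-w_j(N_j\lambda^2)\big)\ind_{[-j,j]}(\lambda),\qquad U_j=\{|\lambda|\le j:w_j(N_j\lambda^2)>0\}.
\]
Then
\[
\leb(U_j)=\frac2{\sqrt{N_j}}\sum_{i=0}^{N_jj^2-1}\big(\sqrt{i+\eta_j}-\sqrt i\big)\le4j\eta_j .
\]
The inverse Fourier transform of $D_j$ is
\[
\check D_j(t)=-\frac1{2\pi}\sum_{l\ne0}c_{jl}\int_{-j}^je^{i(2\pi lN_j\lambda^2+\lambda t)}d\lambda .
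\]
By van der Corput's second-derivative estimate, each integral is at most $C(|l|N_j)^{-1/2}$ in modulus, uniformly in $t$. Thus $\|\check D_j\|_\infty\to0$ as $N_j\to\infty$, while $\|\check D_j\|^2\le4j/\eta_j^2$ for every $N_j$. We choose first $s_j>0$ and then $N_j$ such that
\begin{equation}\label{eq:choice}
\frac{4j}{\eta_j^2}\int_{|\xi|\le s_j}\xi^2\nu(d\xi)\le2^{-j},\qquad
\|\check D_j\|_\infty\int_{|\xi|>s_j}|\xi|\,\nu(d\xi)\le2^{-j}.
\end{equation}
Let $f(\lambda)$ be proportional to $(1+\lambda^2)^{-1}\prod_{j:\lambda\in U_j}\eta_j^2$. Since $\sum_j\leb(U_j)\log(1/\eta_j)<\infty$, this defines a bounded spectral density which satisfies \eqref{eq:PW}. Moreover, $f\le C\eta_j^2$ on $U_j$.

Suppose that an MMAP realises $(\mu,f)$, and define $\psi_{x,j}$ by $\widehat\psi_{x,j}=\widehat\varphi_x\ind_{[-j,j]}$. Write $\ind_{[-j,j]}(\lambda)=D_j(\lambda)+w_j(N_j\lambda^2)\ind_{U_j}(\lambda)$. The first part contributes $\varphi_x*\check D_j$ to $\psi_{x,j}$, and we split $\varphi_x$ at height $s_j$. This gives
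\[
\|\psi_{x,j}\|_\infty\le\|\check D_j\|\,\|\varphi_x\ind_{\{|\varphi_x|\le s_j\}}\|
+\|\check D_j\|_\infty\|\varphi_x\ind_{\{|\varphi_x|>s_j\}}\|_{L^1}
+\frac{\leb(U_j)^{1/2}}{\pi\eta_j}\|\widehat\varphi_x\ind_{U_j}\| .
\]
By \eqref{eq:choice} and $\nu_\varphi=\nu$, the square of the first term and the second term each have $m$-integral at most $2^{-j}$. Since $S_\varphi\le\sigma^2f$, the square of the third term has $m$-integral at most $C\,\leb(U_j)^2$. These bounds are summable, so $\|\psi_{x,j}\|_\infty\to0$ for a.e.\ $x$. But $\psi_{x,j}\to\varphi_x$ in $L^2$. Hence $\varphi=0$, which contradicts $\nu\ne0$.

For a Gaussian law, the single kernel with Fourier transform $\sqrt{2\pi af}$ realises any $f$.
\end{proof}

\subsection{Proofs of the results on periodic trawls}
\begin{proof}[Proof of Proposition \ref{prop:phase}]
For each $t$, the phase $\omega t+\theta$ is uniform modulo $2\pi$, and the set $\{(z,t):t\ge0,\,0<z<g(t)\}$ has area $1$. This gives $\nu_\varphi$. For $t\ge0$, the Fourier transform of $S_\varphi$ is the integral of $\varphi(\cdot,u)\varphi(\cdot,u+t)$. Integration over $\theta$ gives the first factor. Integration over $z$ and $u$ gives $\int_0^\infty\min(g(u),g(u+t))du=\int_t^\infty g$.
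\end{proof}

We use the following representation, see \citet{Maruyama1970} and \citet{Ros2018}. A mean-square continuous stationary ID process with marginal law $\mu$ has the same finite-dimensional distributions as
\begin{equation}\label{eq:rep}
b+G_t+\int_E\psi_t(x)\widetilde N(dx).
\end{equation}
Here $G$ is a centred stationary Gaussian process with variance $a$, $\widetilde N$ is an independent compensated Poisson measure with $\sigma$-finite intensity $\mathbb Q$, and $\psi_t\in L^2(\mathbb Q)$. Each $\psi_t$ has distribution $\nu$ away from zero, and $\int\psi_s\psi_t\,d\mathbb Q=\gamma_1(t-s)$ depends only on $t-s$. Since $t\mapsto\psi_t$ is continuous in $L^2(\mathbb Q)$, we may take $\psi$ jointly measurable.

We write $C_\delta(\lambda)=\delta/(\pi(\delta^2+\lambda^2))$ for the spectral density of $e^{-\delta|t|}$.

\begin{proof}[Proof of Theorem \ref{thm:index}]
\emph{Part 1.} By rescaling time, we may take $\tau=2\pi$. Denote the left-hand side by $J(\rho)$; the functional $J$ is linear. In \eqref{eq:rep}, put $Z=\pi^{-1}\int_0^{2\pi}\psi_te^{-it}dt$. By Fubini's theorem, $\frac12\int|Z|^2d\mathbb Q=J(\gamma_1)$. The function $t\mapsto\mathrm{Re}(Ze^{it})$ is the orthogonal projection of $t\mapsto\psi_t$ onto the span of $\cos t$ and $\sin t$. Therefore
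\[
\int_E\int_0^{2\pi}\big(\psi_t-\mathrm{Re}(Ze^{it})\big)^2\frac{dt}{2\pi}\,d\mathbb Q=\gamma_1(0)-J(\gamma_1).
\]
Under $\mathbb Q\otimes dt/(2\pi)$, the pair $(\psi_t,\mathrm{Re}(Ze^{it}))$ defines a coupling of $\nu$ with $\cA$; the radial measure is the distribution of $|Z|$. Hence $J(\gamma_1)\le\gamma_1(0)-d(\nu)^2$. The same identity for $G$ shows that its autocovariance $\gamma_0$ satisfies $J(\gamma_0)\le a$. Adding the two bounds gives $\sigma^2J(\rho)\le\sigma^2-d(\nu)^2$.

\emph{Part 2, upper bound.} Let $F$ be the normalised spectral measure of $Y$. Then $J(\rho)=\int J(\cos(\lambda\,\cdot))F(d\lambda)$. The integrand is continuous and equals $1$ at $\lambda=\pm1$. It is non-negative, since $J$ of any continuous covariance function is a squared norm, as in Part 1. Let $f$ be uniform on $U=\{\lambda:||\lambda|-1|<\eta\}$. By the Cauchy--Schwarz inequality and Part 1,
\[
\mathrm{Fit}(f,Y)\le F(U)\le\frac{\chi(\mu)}{\inf_{\lambda\in U}J(\cos(\lambda\,\cdot))}.
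\]
The right-hand side does not depend on $Y$ and tends to $\chi(\mu)$ as $\eta\downarrow0$.

\emph{Part 2, lower bound.} Fix $f$ and a coupling $\Pi$ of cost at most $d(\nu)^2+\epsilon$. Let $q$ be the radial measure of its second marginal. For $\xi'\ne0$, write the conditional law of $\xi$ given $\xi'$ as the law of $T(\xi',u)$, where $T$ is measurable and $u$ is uniform on $(0,1)$. Set $T(0,u)=0$, and let $\nu_0$ be the first marginal of $\Pi$ restricted to $\{\xi'=0\}$. Consider the following pairs of periodic functions:
\begin{equation}\label{eq:waves}
\begin{aligned}
P(\theta)&=T(r\cos\theta,u),&P'(\theta)&=r\cos\theta,&&\text{with weight }q(dr)\,du,\\
P(\theta)&=\xi,&P'(\theta)&=0,&&\text{with weight }\nu_0(d\xi).
\end{aligned}
\end{equation}
For uniform $\theta$, the pair $(P(\theta),P'(\theta))$ has distribution $\Pi$.

Insert $P$ and $P'$ into Proposition \ref{prop:phase} with $g(t)=\delta e^{-\delta t}$, and mix over these weights and over $f(\omega)d\omega$. We obtain kernels $\varphi$ and $\varphi'$ on the same space, with
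\[
\nu_\varphi=\nu,\qquad\|\varphi-\varphi'\|^2\le d(\nu)^2+\epsilon,\qquad S_{\varphi'}=\|\varphi'\|^2f_\delta,\qquad\text{where }f_\delta=f*C_\delta .
\]
The same construction with $P=\sqrt{2a}\cos$ gives a kernel $\varphi^G$ with $S_{\varphi^G}=af_\delta$. The mixed periodic trawl process $Y$ with kernels $\varphi^G$ and $\varphi$ has marginal law $\mu$. The reverse triangle inequality at each frequency, followed by Plancherel's theorem, gives
\[
\Big\|\sigma\sqrt{f_Y}-\sqrt{a+\|\varphi'\|^2}\,\sqrt{f_\delta}\Big\|^2\le\|\varphi-\varphi'\|^2 .
\]
The left-hand side is at least the squared distance from $\sigma\sqrt{f_Y}$ to the line spanned by $\sqrt{f_\delta}$, which is $\sigma^2(1-\mathrm{Fit}(f_\delta,Y))$. Hence $\mathrm{Fit}(f_\delta,Y)\ge\chi(\mu)-\epsilon/\sigma^2$. As $\delta\downarrow0$, we have $f_\delta\to f$ in $L^1$, so $\sqrt{f_\delta}\to\sqrt f$ in $L^2$. It follows that $\sup_Y\mathrm{Fit}(f,Y)\ge\chi(\mu)$.

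\emph{Part 3.} If $\nu\in\cA$, then $d(\nu)=0$. Conversely, take couplings $\Pi_j$ whose costs tend to zero, with radial measures $q_j$. Let $\mu_j$ be the centred ID law on $\R^2$ without Gaussian part whose L\'evy measure is $q_j(dr)\,d\theta/(2\pi)$ in polar coordinates. Let $\mu_0$ be the centred ID law on $\R$ without Gaussian part and with L\'evy measure $\nu$.

Integrating $\xi$ and $\xi'$ against a compensated Poisson measure of intensity $\Pi_j$ couples $\mu_0$ with the first marginal of $\mu_j$. The mean squared difference is the cost of $\Pi_j$, so these marginals converge weakly to $\mu_0$. The $\mu_j$ are rotation invariant and therefore tight. Any limit point is a rotation invariant ID law with first marginal $\mu_0$. By uniqueness of the characteristic triplet, its L\'evy measure is rotation invariant and projects onto $\nu$. Hence $\nu\in\cA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pt}]
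Assume the first statement, and let $f$ be as in the second. Let $h$ be a test function supported in $[-R,R]$, with $R\ge1$. Then $h*C_\delta\to h$ uniformly, and
\[
(h*C_\delta)(\lambda)\le\frac{4\delta\|h\|_{L^1}}{\pi\lambda^2}\le C\delta f(\lambda)\qquad\text{for }|\lambda|>2R .
\]
So $\{C_\delta:\delta>0\}$ fills $f$, and Lemma \ref{lem:fill} gives $f=\sum_jh_j*C_{\delta_j}$. Since $f$ is even,
\[
\int e^{i\lambda t}f(\lambda)d\lambda=\sum_j\int e^{-\delta_j|t|}\cos(\omega t)h_j(\omega)d\omega,\qquad\sum_j\int h_j=1 .
\]
Use Proposition \ref{prop:phase} with $P=r\cos$ and $g(t)=\delta_je^{-\delta_jt}$, and mix over $j$ and $q(dr)h_j(\omega)d\omega$. This gives $\nu_\varphi=\nu$ and $S_\varphi=\|\varphi\|^2f$. The same construction, with $q$ if $q\neq0$ and with a point mass otherwise, gives $\varphi^G$ after multiplication by a constant. So \eqref{eq:match} holds.

The second statement implies the third, on taking $f(\lambda)=(C_\delta(\lambda-1)+C_\delta(\lambda+1))/2$. Finally, $J(e^{-\delta|\cdot|}\cos)\to1$ as $\delta\downarrow0$. By Theorem \ref{thm:index}, the third statement therefore forces $\chi(\mu)=1$, and hence $\nu\in\cA$.
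\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
The third statement implies the first by Theorem \ref{thm:main}, and the first implies the second. Assume the second. Theorem \ref{thm:pt} gives $\nu\in\cA$, so $\mu$ is symmetric. Theorem \ref{thm:nec}, applied to a continuous $f$ with compact support, gives $I(0)<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:values}]
1. An element of $\cA$ is symmetric, so its positive and negative sides have the same decreasing rearrangement $Q$. We have $(\xi-\xi')^2\ge(\xi_+-\xi'_+)^2+(\xi_--\xi'_-)^2$, and decreasing rearrangement is a contraction in $L^2$. Hence every coupling costs at least
\[
\|Q_+-Q\|^2+\|Q_--Q\|^2\ge\tfrac12\|Q_+-Q_-\|^2 .
\]
The tails $r\mapsto\nu(\pm\xi>r)$ are convex and non-increasing. So are their inverses $Q_\pm$, and so is $Q=(Q_++Q_-)/2$. The symmetric measure with rearrangement $Q$ therefore has convex tails. Its density is non-increasing on $(0,\infty)$, so it lies in $\cA$. The sum of the images of Lebesgue measure under $(Q_+,Q)$ and $(-Q_-,-Q)$ is a coupling which attains the bound. For gamma and inverse Gaussian laws, $Q_-=0$ and $\|Q_+\|^2=\sigma^2$.

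2. Here $\nu$ is a point mass of size $\sigma^2$ at $1$. By \eqref{eq:waves}, every coupling is generated by pairs $(P,r\cos)$ with $r\ge0$ and $P\in\{0,1\}$ a.e. If $P=1$ on a fraction $\vartheta/\pi>0$ of the circle, then
\[
\frac1{2\pi}\int_0^{2\pi}(P(\theta)-r\cos\theta)^2d\theta\ge\frac\vartheta\pi-\frac{2r\sin\vartheta}\pi+\frac{r^2}2\ge\frac\vartheta\pi\Big(1-\frac{2\sin^2\vartheta}{\pi\vartheta}\Big).
\]
Equality holds when $P$ is the indicator of the arc $[-\vartheta,\vartheta]$ and $r=2\sin\vartheta/\pi$. The fractions $\vartheta/\pi$ integrate to $\sigma^2$ under the weights. The minimal cost is therefore obtained by using only the best $\vartheta$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Use \eqref{eq:rep}. In \eqref{eq:ptkernel}, let $p_x$ be the $\tau$-periodic extension of $t\mapsto\psi_t(x)$, $t\in[0,\tau)$, let $g(t)=2\tau^{-1}(1-t/\tau)_+$, and mix over $\mathbb Q(dx)$. Since $g$ has integral $1$ and vanishes beyond $\tau$, this kernel has $\nu_\varphi=\nu$ and autocovariance $\gamma_1(t)(1-|t|/\tau)_+^2$.

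For the Gaussian part, use Proposition \ref{prop:phase} with $P=\sqrt2\cos$ and the same $g$, and mix $\omega$ over the spectral measure of $G$. The resulting process has marginal law $\mu$ and autocorrelation function $\rho(t)(1-|t|/\tau)_+^2$. Its spectral density is the convolution of $f$ with a probability density that concentrates at the origin as $\tau\to\infty$. It therefore converges to $f$ in $L^1$.
\end{proof}

\end{document}
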